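# A SHORT PROOF OF THE WEIGHTED LAW OF THE LOGARITHM FOR KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Giné, Koltchinskii and Zinn found necessary and sufficient conditions for the weighted supremum deviation of a kernel density estimator to be stochastically bounded and to converge almost surely. We give a short proof of their theorem, including the exact constant and the approximation by the maximal term. The proof cuts $\mathbf R^d$ at a single level of the weight. Below that level a uniform Bernstein bound applies, and above it every kernel window eventually contains at most one observation. Neither chaining nor Talagrand's inequality is used, and Stute's law of the logarithm is proved rather than quoted. Larger normings are covered by the same argument.

**1. Introduction.** Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbf R^d$, and let

$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{X_i-t}{h_n}\Big)$$

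be the estimator with kernel $K$ and bandwidth $h_n$. For a weight $\Psi$ on $B=\{f>0\}$, put

$$T_n=\sqrt{\frac{nh_n^d}{2|\log h_n^d|}}\ \sup_{t\in B}\Psi(t)|f_n(t)-Ef_n(t)|,\qquad \sigma=\|K\|_2\sup_B\Psi\sqrt f. \tag{1.1}$$

For regular bounded weights, $T_n\to\sigma$ a.s. This law of the logarithm goes back to Stute (1982, 1984) on compact sets, and was extended by Deheuvels (2000), Einmahl and Mason (2000) and Giné and Guillou (2002).

If $\Psi$ is unbounded, a single observation of large weight can compete with $\sigma$. Giné, Koltchinskii and Zinn (2004), hereafter GKZ, determined exactly when this happens, assuming that $\Psi f^\beta$ is bounded for some $\beta<1/2$. Their Theorems 2.1 and 2.7 are the two parts of Theorem 2.1 below.

Their proof takes Stute's law as given and treats three further regions separately. It uses binomial estimates, a moment bound for empirical processes and Montgomery-Smith's inequality. The almost sure statement requires a second pass, with blocking and the inequalities of Lévy and Talagrand. Dony and Einmahl (2006) proved the boundedness assertions uniformly in the bandwidth, by a similar decomposition and Talagrand's inequality, without identifying the limit. Giné, Koltchinskii and Sakhanenko (2004) obtained finer distributional limits on the line by Gaussian approximation.

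We cut once, at $\Psi=n^\gamma$, where $n^\gamma$ is smaller than the norming by a small power of $n$. Below the cut, one inequality (Lemma 1.1) reduces the problem to a bounded set, and the same inequality controls the oscillations in Stute's law. Above the cut, a count of close pairs shows that the observations are eventually isolated, so the supremum is a single term. This gives one almost sure formula, (2.2), which contains both sufficiency statements. Both necessity statements come from evaluating the estimator at one point.

Several ingredients are borrowed. Dropping the centering in the tails and comparing with the maximal term are ideas of GKZ. Lemma 1.1 is a relative deviation inequality of a known kind; see Pollard (1995), Giné and Koltchinskii (2006), and especially Portier (2026), who proves one by symmetrization and applies it to kernel estimators on the line. Our proof of the lemma uses symmetrization with a quadratic offset, as in Liang, Rakhlin and Sridharan (2015). The plan of Section 4, a grid for the upper bound and Poissonization for the lower, is the customary one [see Einmahl and Mason (2000)]. Deriving a moderate deviation lower bound from the central limit theorem is a device of de Acosta (1983). The contribution here is the single cut with the isolation argument, and the shorter proof that results.

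*Assumptions and notation.* We write $|x|=\max_i|x_i|$. The following conditions are in force throughout.

**(K)** $K\ge0$ is a bounded Borel function that vanishes off $[-1/2,1/2]^d$, and $\kappa:=\sup K>0$. For some $A,v>0$ and every probability measure $Q$, the class $\mathcal F=\{K((\cdot-t)/h):t\in\mathbf R^d,\ h>0\}$ has covering numbers
$$N(\mathcal F,L_2(Q),\varepsilon)\le(A/\varepsilon)^v,\qquad0<\varepsilon<1.$$

**(D)** $f$ is bounded, $B$ is open, $f$ is continuous on $B$, and $f(t)\to0$ as $|t|\to\infty$.

**(W1)** $\Psi:B\to(0,\infty)$ is continuous and $\sup_B\Psi f^\beta<\infty$, for some $\beta\in(0,1)$.

**(W2)** For each $\delta>0$ there is $\eta>0$ such that $\Psi(s)\ge\eta\Psi(t)^{1-\delta}$ whenever $s,t\in B$ and $|s-t|\le\eta$.

**(W3)** For each $r>0$, the ratios $\Psi(s)/\Psi(t)$ and $f(s)/f(t)$ tend to 1 as $h\to0$, uniformly over $s,t\in B$ with $|s-t|\le h$ and $\Psi(t)\le h^{-r}$.

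**(H)** As $u\to\infty$, $h_u\downarrow0$ and $uh_u^d\uparrow\infty$, and $h_u^d$ is regularly varying with exponent $-\alpha$, where $0<\alpha<1$.

**(P)** Either $B=\mathbf R^d$ or $K(0)=\kappa$.

These conditions follow from those of GKZ. Their kernel condition concerns subgraphs, and serves only to give measurability and the covering bound in (K), by standard Vapnik–Červonenkis theory [Nolan and Pollard (1987), Dudley (1999)]. Our (D) is their (D.a), and (W1) is their (W.a) with (WD.a)$_\beta$. Condition (W2) is half of their (W.b), and (W3) is their (W.c) with (WD.b). We do not need their (D.b) or (D.c).

All suprema below are taken over Borel parametrized families of Borel functions, so they are measurable for the completed probability. An empty supremum is 0. The letter $C$ denotes nonrandom constants that may change from line to line. Finitely many initial terms of a sequence are always disregarded.

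Set
$$g_{n,t}(x)=K\Big(\frac{x-t}{h_n}\Big),\qquad \nu_n(g)=\sum_{i=1}^n\big(g(X_i)-Eg(X)\big),\qquad S_n(t)=\nu_n(g_{n,t}),$$
$$b_u=\sqrt{2uh_u^d|\log h_u^d|},\qquad \Psi_n^*=\max_{i\le n}\Psi(X_i).$$
Then $T_n=\sup_B\Psi|S_n|/b_n$. By (H), $h_n^d=n^{-\alpha+o(1)}$, and $b_u$ is eventually increasing and regularly varying with exponent $(1-\alpha)/2$. Hence (W3) gives, for each fixed $R$,

$$\frac{\Psi(s)}{\Psi(t)}\to1,\quad\frac{f(s)}{f(t)}\to1\qquad\text{uniformly over } s,t\in B,\ \ |s-t|\le h_n,\ \ \Psi(s)\wedge\Psi(t)\le n^R. \tag{1.2}$$

In particular,

$$Eg_{n,t}^2(X)\le(1+o(1))\|K\|_2^2\,h_n^df(t)\qquad\text{uniformly on }\{\Psi\le n^R\}. \tag{1.3}$$

The covering bound is used only in the next lemma.

**LEMMA 1.1.** *Let $\mathcal G=\{g_1-g_2:g_1,g_2\in\mathcal F\cup\{0\}\}$. Almost surely, for all large $n$ and all $g\in\mathcal G$,*
$$|\nu_n(g)|\le C\sqrt{nEg^2(X)\log n}+C\log n.$$

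PROOF. The members of $\mathcal H=\{\theta g:g\in\mathcal G,\ |\theta|\le1/(8\kappa)\}$ are bounded by $1/8$. Discretizing $\theta$, $g_1$ and $g_2$ shows that, for every $Q$, $\mathcal H$ contains a $1/n$-net in $L_1(Q)$ with at most $Cn^{2v+1}$ elements. For $\phi\in\mathcal H$, let
$$H_\phi(x,x')=\phi(x)-\phi(x')-8\phi^2(x').$$
Write $p=\phi(x)$ and $q=\phi(x')$. Since $\cosh y\le e^{y^2/2}$ and $|1+4p+4q|\le2$,

$$\tfrac12\big(e^{H_\phi(x,x')}+e^{H_\phi(x',x)}\big)=e^{-4(p^2+q^2)}\cosh\big((p-q)(1+4p+4q)\big)\le1. \tag{1.4}$$

Let $W_n=\sup_{\phi\in\mathcal H}[\nu_n(\phi)-8nE\phi^2(X)]$, and let $(X_i')$ be an independent copy of the sample. By Jensen's inequality,
$$Ee^{W_n}\le E\sup_{\phi\in\mathcal H}\exp\sum_{i=1}^nH_\phi(X_i,X_i').$$
The right side is unchanged if each pair $(X_i,X_i')$ is swapped independently with probability $1/2$. Condition on the $2n$ points and take the net for their empirical measure, which does not depend on the swaps. Replacing $\phi$ by its nearest net element changes the sum by at most 6. For each net element, the exponential has mean at most 1 over the swaps, by (1.4). Thus $Ee^{W_n}\le Cn^{2v+1}$.

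By Markov's inequality and the Borel–Cantelli lemma, a.s. $W_n\le(2v+3)\log n$ for all large $n$. For such $n$, all $g\in\mathcal G$ and all $0<\theta\le1/(8\kappa)$,
$$|\nu_n(g)|\le8\theta nEg^2(X)+(2v+3)\theta^{-1}\log n.$$
Take $1/\theta=8\kappa+(nEg^2(X)/\log n)^{1/2}$. □

We also need Stute's law on bounded sets. It is deduced from Lemma 1.1 in Section 4, independently of Sections 2 and 3.

**PROPOSITION 1.2.** *If $D\subset B$ is a nonempty bounded open set on which $\Psi$ is bounded, then*
$$\lim_{n\to\infty}b_n^{-1}\sup_D\Psi|S_n|=\sigma_D:=\|K\|_2\sup_D\Psi\sqrt f\qquad a.s.$$

**2. The classical norming.** For a norming function $c_u$, consider the two tail conditions

$$\limsup_{u\to\infty}u\Pr\{\Psi(X)>c_u\}<\infty, \tag{T}$$

$$\int^\infty\Pr\{\Psi(X)>c_u\}\,du<\infty. \tag{I}$$

GKZ state these with $\sqrt{uh_u^d|\log h_u|}=b_u/\sqrt{2d}$ in place of $b_u$. By Lemma 2.2, the constant factor makes no difference.

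**THEOREM 2.1** (Giné, Koltchinskii and Zinn). *Let $\beta<1/2$, $c_u=b_u$ and $M_n=\Psi_n^*/c_n$.*

(a) *The sequence $T_n$ is stochastically bounded if and only if* (T) *holds. In that case*
$$T_n-\max(\sigma,\kappa M_n)\to0\qquad\text{in probability.} \tag{2.1}$$

(b) *If* (I) *holds, then $T_n\to\sigma$ a.s. If* (I) *fails, then $\limsup_nT_n=\infty$ a.s.*

We shall in fact show that (T) implies

$$T_n-\max(\sigma,\kappa M_n)=o(1+M_n)\qquad\text{a.s.} \tag{2.2}$$

The preparations cost nothing extra for a general norming. So let $c_u$ be eventually increasing and regularly varying with exponent

$$\rho>\beta(1-\alpha). \tag{2.3}$$

For $c_u=b_u$, this says precisely that $\beta<1/2$. We begin with the classical facts about maxima.

**LEMMA 2.2.** *Conditions* (T) *and* (I) *are unchanged when $c_u$ is multiplied by a positive constant. The sequence $M_n=\Psi^*_n/c_n$ is stochastically bounded if and only if* (T) *holds. If* (I) *holds, then $M_n\to0$ a.s., and otherwise $\limsup_n M_n=\infty$ a.s.*

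PROOF. Given $L>0$, there is $a>1$ such that $c_{u/a}\le Lc_u\le c_{au}$ for large $u$. This proves the first claim. By monotonicity, both conditions can be tested along the integers.

With $p_n(L)=\Pr\{\Psi(X)>Lc_n\}$, we have
$$1-e^{-np_n(L)}\le\Pr\{M_n>L\}\le np_n(L).$$
The left inequality shows that stochastic boundedness implies (T). Conversely, (T) gives $np_n(2a^\rho)\le n\Pr\{\Psi(X)>c_{an}\}\le C/a$ for each $a>1$ and all large $n$.

Finally, $\sum_np_n(L)$ converges for all $L$ if (I) holds, and diverges for all $L$ otherwise. By the Borel–Cantelli lemmas, $\Psi(X_n)/c_n$ then a.s. tends to 0 or is unbounded, respectively. Since $c_n\uparrow\infty$, the same is true of $M_n$. □

By (2.3), we can fix $\gamma\in(0,\rho)$ so close to $\rho$ that

$$\frac\gamma\rho+\frac\gamma\beta>2-\alpha. \tag{2.4}$$

Then $\gamma/\beta>1-\alpha$ and $n^\gamma\log n=o(c_n)$. Define
$$U_n=\sup_{\{\Psi\le n^\gamma\}}\Psi|S_n|,\qquad V_n=\sup_{\{\Psi>n^\gamma\}}\Psi|S_n|.$$

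Lemma 1.1 and (1.3) show that a.s., for all large $n$,

$$\Psi(t)|S_n(t)|\le Cb_n\Psi(t)\sqrt{f(t)}+Cn^\gamma\log n\qquad\text{whenever }\Psi(t)\le n^\gamma. \tag{2.5}$$

The next proposition handles the rest of $B$.

**PROPOSITION 2.3.** (a) *Almost surely, with a nonrandom $o(1)$ term and for all $n$ beyond a nonrandom index,*
$$V_n\ge(\kappa-o(1))\min(\Psi_n^*,n^{2\rho})-Cn^\gamma.$$

(b) *If* (T) *holds, then $V_n=(\kappa+o(1))\Psi_n^*+O(n^\gamma)$ a.s.*

PROOF. We first bound the centering. Choose $\delta>0$ so small that $q=(1-\delta)/\beta$ satisfies $q>1$ and $\gamma q>1-\alpha$. For large $n$ and $x,t\in B$ with $|x-t|\le h_n$, conditions (W1) and (W2) give
$$f(x)\le C\Psi(x)^{-1/\beta}\le C\Psi(t)^{-q}.$$
Hence, for large $n$,

$$\Psi(t)\,nEg_{n,t}(X)\le Cnh_n^d\,\Psi(t)^{1-q}\le n^\gamma\qquad\text{whenever }\Psi(t)>n^\gamma. \tag{2.6}$$

(a) Choose $\tau_n\in[-1/2,1/2]^d$ with $K(\tau_n)\to\kappa$, taking $\tau_n=0$ if $K(0)=\kappa$. Let $X_i$ attain $\Psi_n^*$, and put $t=X_i-h_n\tau_n$. By (P), $t\in B$. Either $\Psi(t)>n^{2\rho}$ or (1.2) applies, so
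$$\Psi(t)\ge(1-o(1))\min(\Psi_n^*,n^{2\rho}).$$
If $\Psi(t)>n^\gamma$, then $K\ge0$ and (2.6) give $V_n\ge K(\tau_n)\Psi(t)-n^\gamma$. Otherwise, $V_n\ge0\ge K(\tau_n)\Psi(t)-\kappa n^\gamma$. This proves (a).

(b) Since $c_u=u^{\rho+o(1)}$, condition (T) implies, for each $a>0$,

$$\Pr\{\Psi(X)>n^a/2\}\le n^{-a/\rho+o(1)}. \tag{2.7}$$

Taking $a=2\rho$ and applying the Borel–Cantelli lemma, we see that a.s. $\Psi_n^*\le n^{2\rho}$ for all large $n$. So (a) gives the required lower bound.

Call a point $x$ *$n$-heavy* if $\Psi(x)>n^\gamma/2$. At such a point, $f(x)\le Cn^{-\gamma/\beta}$. Let $E_j$ be the event that $X_j$ is $j$-heavy and lies within $h_j$ of a $j$-heavy $X_i$ with $i<j$. Conditioning on $X_j$ and using (2.7),
$$\Pr(E_j)\le j^{-\gamma/\rho+o(1)}\cdot j\,(2h_j)^d\,Cj^{-\gamma/\beta}=j^{\,1-\alpha-\gamma/\rho-\gamma/\beta+o(1)}.$$
This is summable by (2.4). Hence a.s. there is $J$ such that no $E_j$ with $j>J$ occurs.

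For large $n$, none of $X_1,\dots,X_J$ is $n$-heavy. It follows that *no two $n$-heavy points among $X_1,\dots,X_n$ lie within $h_n$ of each other*. Indeed, such a pair with indices $i<j\le n$ would have $j>J$, and would make $E_j$ occur, because $j^\gamma\le n^\gamma$ and $h_j\ge h_n$.

Now let $n$ be large, let $\Psi(t)>n^\gamma$, and suppose that $g_{n,t}(X_i)\ne0$ for some $i\le n$. Then $|X_i-t|\le h_n/2$ and $\Psi(X_i)\le n^{2\rho}$. By (1.2), $\Psi(t)\le(1+o(1))\Psi(X_i)$ uniformly, and in particular $X_i$ is $n$-heavy. So there is at most one such $i$, and (2.6) gives
$$V_n\le(\kappa+o(1))\Psi_n^*+n^\gamma.\qquad\square$$

PROOF OF THEOREM 2.1. For small $\varepsilon>0$, the set $D=\{f>\varepsilon\}$ is nonempty, bounded and open, and $\Psi$ is bounded on it. Thus $D\subset\{\Psi\le n^\gamma\}$ for large $n$. On $B\setminus D$, we have $\Psi\sqrt f\le C\varepsilon^{1/2-\beta}$. Proposition 1.2 and (2.5) give, a.s.,
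$$\sigma_D\le\liminf_n\frac{U_n}{b_n}\le\limsup_n\frac{U_n}{b_n}\le\max(\sigma_D,C\varepsilon^{1/2-\beta}).$$
Letting $\varepsilon\to0$ along a sequence, we obtain

$$U_n/c_n\to\sigma\qquad\text{a.s.} \tag{2.8}$$

Since $T_n=\max(U_n,V_n)/c_n$, (2.8) and Proposition 2.3(b) prove (2.2) under (T).

Suppose (T) holds. Then $M_n$ is stochastically bounded, so (2.2) gives (2.1) and the stochastic boundedness of $T_n$. If (I) holds, then $M_n\to0$ a.s., so (T) holds by Lemma 2.2, and (2.2) gives $T_n\to\sigma$ a.s.

For the converses, Proposition 2.3(a) gives
$$T_n\ge(\kappa-o(1))\min(M_n,n^{2\rho}/c_n)-o(1),$$
where $n^{2\rho}/c_n\to\infty$. Hence $M_n$ is stochastically bounded if $T_n$ is, and $\limsup_nT_n=\infty$ whenever $\limsup_nM_n=\infty$. Lemma 2.2 completes the proof. □

REMARK 2.4. Condition (P) was used only in Proposition 2.3(a), so the sufficiency of (T) for stochastic boundedness does not depend on it. If we only know that $K(0)>0$, then Proposition 2.3(a) holds with $K(0)$ in place of $\kappa$, which is enough for both converses. This recovers Remark 2.2 of GKZ.

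**3. Larger normings.** When $c_u/b_u\to\infty$, the region below the cut contributes nothing. The next theorem contains Theorems 3.1 and 3.4 of GKZ for $\beta<1$. They assume that $c_u/u^\beta$ is bounded away from zero, which gives $\rho\ge\beta$ and hence (2.3).

**THEOREM 3.1.** *Let $0<\beta<1$. Let $c_u$ be eventually increasing and regularly varying with exponent $\rho>\beta(1-\alpha)$, and suppose that $c_u/b_u\to\infty$. Then parts* (a) *and* (b) *of Theorem 2.1 hold with $\sup_B\Psi|S_n|/c_n$ in place of $T_n$ and $0$ in place of $\sigma$.*

PROOF. Only (2.8) needs a new proof, and we use (2.5). If $\beta\le1/2$, then $\Psi\sqrt f$ is bounded, so a.s.
$$U_n=O(b_n+n^\gamma\log n)=o(c_n).$$
If $\beta>1/2$, then on $\{\Psi\le n^\gamma\}$,
$$\Psi\sqrt f\le C\Psi^{1-1/(2\beta)}\le Cn^{\gamma-\gamma/(2\beta)}.$$
Since $\gamma/\beta>1-\alpha$, we have $b_nn^{-\gamma/(2\beta)}\to0$. Therefore $U_n=O(n^\gamma\log n)=o(c_n)$ a.s. □

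REMARK 3.2. GKZ also allow $\beta=1$ in their Section 3, but the conclusion can fail at that endpoint. Take $f$ standard normal on $\mathbf R$, $\Psi=1/f$, $K=I_{[-1/2,1/2]}$ and $c_u=u^2$. Their hypotheses hold. So do (T) and (I), since $\Pr\{\Psi(X)>y\}=O(1/y)$. However,
$$\frac{Ef_n(t)}{f(t)}=\int_{-1/2}^{1/2}e^{-th_ny-h_n^2y^2/2}\,dy\to\infty\qquad\text{as }t\to\infty,$$
whereas $f_n$ has bounded support. Thus $\sup\Psi|S_n|=\infty$ for every $n$. This does not affect their Theorems 2.1 and 2.7.

**4. Bounded sets.** It remains to prove Proposition 1.2. We use the maximal form of Bernstein's inequality [e.g., Freedman (1975), Theorem 1.6]. For independent centered variables $\xi_i$ with $|\xi_i|\le L$, and for $x>0$, it states that

$$\Pr\Big\{\max_{n\le m}\Big|\sum_{i\le n}\xi_i\Big|>x\Big\}\le2\exp\Big(-\frac{x^2}{2\sum_{i\le m}E\xi_i^2+2Lx}\Big). \tag{4.1}$$

PROOF OF PROPOSITION 1.2. *Upper bound.* Let $\Lambda=\{\lceil e^{\sqrt k}\rceil:k\ge1\}$. Ratios of consecutive elements of $\Lambda$ tend to 1, and $\sum_{m\in\Lambda}m^{-\varepsilon}<\infty$ for every $\varepsilon>0$. For $m\in\Lambda$, partition $\mathbf R^d$ into cubes of side $h_m/\log m$, and pick one point of $D$ from each cube that meets $D$. The resulting set $D_m$ has at most $m^{\alpha+o(1)}$ points.

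Fix $\sigma_2>\sigma_1>\sigma_D$. For $s\in D_m$, the variables $\Psi(s)g_{m,s}(X_i)$ are uniformly bounded, and by (1.3) their variance is at most $(\sigma_D^2+o(1))h_m^d$. Since $b_m=o(mh_m^d)$, inequality (4.1) gives, for large $m$,
$$\Pr\Big\{\max_{s\in D_m}\max_{n\le m}\Psi(s)|\nu_n(g_{m,s})|>\sigma_2b_m\Big\}\le2|D_m|\,h_m^{d\sigma_2^2/\sigma_1^2}\le m^{\alpha(1-\sigma_2^2/\sigma_1^2)+o(1)}.$$
This is summable over $\Lambda$, so a.s. only finitely many of these events occur.

Given $n$ and $t\in D$, let $m$ be the least element of $\Lambda$ with $m\ge n$, and let $s\in D_m$ lie in the same cube as $t$. Then $h_n/h_m\to1$ and $b_m/b_n\to1$. By (1.2), $\Psi(t)/\Psi(s)\to1$ uniformly in $t$. Also, uniformly in $t$,
$$E(g_{n,t}-g_{m,s})^2(X)\le\|f\|_\infty h_n^d\int\Big[K(y)-K\Big(\frac{h_n}{h_m}y+\frac{t-s}{h_m}\Big)\Big]^2dy=o(h_n^d),$$
because translations and dilations act continuously on $L_2(\mathbf R^d)$. By Lemma 1.1, a.s. $S_n(t)=\nu_n(g_{m,s})+o(b_n)$ uniformly in $t\in D$. Hence $\limsup_nb_n^{-1}\sup_D\Psi|S_n|\le\sigma_2$ a.s. Now let $\sigma_2\downarrow\sigma_D$.

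*Lower bound.* We may assume that $\|K\|_2>0$. Fix $t_0\in D$ and put $w=\|K\|_2\sqrt{f(t_0)}$. Let $G_n$ consist of the points of $t_0+2h_n\mathbf Z^d$ within $1/\log n$ of $t_0$. Then $|G_n|=n^{\alpha+o(1)}$, and $G_n\subset D$ for large $n$. By continuity, $\Psi(t)\to\Psi(t_0)$ and $Eg_{n,t}^2(X)\sim w^2h_n^d$, uniformly over $t\in G_n$.

Let $N_\mu$ be a Poisson variable of mean $\mu$, independent of the sample, and set
$$Y_{n,\mu}(t)=\sum_{i\le N_\mu}g_{n,t}(X_i)-\mu Eg_{n,t}(X).$$
The variables $Y_{n,n}(t)$, $t\in G_n$, are independent, since the functions $g_{n,t}$ have disjoint supports. For any integer $k\ge1$, $Y_{n,n}(t)$ is distributed as the sum of $k$ independent copies of $Y_{n,n/k}(t)$.

Fix $z>0$ and $0<\theta<1$. With $Z$ standard normal, put
$$p=\tfrac12\Pr\{Z>z\},\qquad k=\Big\lfloor\frac{\theta\alpha\log n}{|\log p|}\Big\rfloor,\qquad x_n=zw\sqrt{knh_n^d}.$$
The centered compound Poisson variable $Y_{n,n/k}(t)$ has jumps at most $\kappa$ and variance $\omega^2\sim w^2nh_n^d/k\to\infty$. After division by $\omega$, its characteristic function is $\exp(-\xi^2/2+O(\kappa|\xi|^3/\omega))$. It is therefore asymptotically normal, uniformly in $t\in G_n$. Since $x_n/k\sim z\omega$, we get, for large $n$ and all $t\in G_n$,
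$$\Pr\{Y_{n,n}(t)>x_n\}\ge\Pr\{Y_{n,n/k}(t)>x_n/k\}^k\ge p^k\ge n^{-\theta\alpha}.$$

On the event $\{N_n=n\}$, we have $Y_{n,n}=S_n$. This event is independent of the sample and has probability at least $1/(C\sqrt n)$. Hence
$$\Pr\Big\{\max_{G_n}S_n\le x_n\Big\}\le C\sqrt n\,(1-n^{-\theta\alpha})^{|G_n|}\le C\sqrt n\exp\big(-n^{(1-\theta)\alpha+o(1)}\big),$$
which is summable. By the Borel–Cantelli lemma, a.s.
$$\liminf_nb_n^{-1}\sup_D\Psi|S_n|\ge\Psi(t_0)\lim_n\frac{x_n}{b_n}=\Psi(t_0)\,w\sqrt{\frac{\theta z^2}{2|\log p|}}.$$
As $z\to\infty$, $|\log p|\sim z^2/2$. Letting $z\to\infty$, $\theta\to1$ and $\Psi(t_0)w\to\sigma_D$ along sequences completes the proof. □
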